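# Two-stage and multi-stage recall in an auto-associative memory with partial connections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yanai and Amari found that two-stage neurons raise the absolute capacity of a fully connected correlation memory from $n/(2\log n)$ to $n/\sqrt{2\log n}$. We ask what this gain requires of the wiring. We treat vertex-transitive nets whose degree $K$ is at least a power of $n$, with $k=o(\log n/\log\log n)$ stages of linear modification, and demand error-free one-step recall of a given pattern. The two-stage capacity is obtained sharply from the densities of triangles and four-cycles. If the clustering coefficient has a positive limit, the gain over the threshold neuron diverges exactly when each neighborhood splits asymptotically into equal cliques. For $k\ge\sqrt{\log n}$, the capacity is, up to constant factors, $n$ divided by an effective rank of the wiring. On a $D$-dimensional lattice it is then of order $K/(\log n)^{D/(D+1)}$ for round neighborhoods, but of order $K/(\sqrt{\log n}\,(\log\log n)^{D-1})$ for square ones. On a ring it is asymptotically $\pi K/(4\sqrt{\log n})$ when $k/\sqrt{\log n}\to\infty$.

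## 1 Introduction

A correlation memory of $n$ threshold neurons has absolute capacity $n/(2\log n)$ [10]. Morita (1993) [12] improved recall by passing a modified internal field through the same synapses a second time. Yanai & Amari (1996) [14] derived the capacity $n/\sqrt{2\log n}$ for such two-stage neurons. They found that a linear modification suffices, and interpreted it as a truncated series for the orthogonal projection onto the patterns. Their net is fully connected, as is the one in the recent mean-field theory of non-monotonic recall [7].

Partially connected nets of threshold neurons were analyzed rigorously by Komlós & Paturi (1993) [8] and Löwe & Vermet (2015) [9]. There the stability of a pattern depends on the degree $K$, giving a capacity of order $K/\log n$, while the spectrum of the graph enters through the basins of attraction. In the mean-field study of Roudi & Treves (2004) [13], short loops lower the capacity. The closest precedent for our question is Meilijson & Ruppin (1994) [11], who optimized the fraction of correct neurons after two iterations on general architectures and found a non-monotonic signal function. Our signal-to-noise ratio for $k=2$ is a relative of their calculation.

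The present paper studies error-free recall by two or more linear stages on vertex-transitive graphs of polynomial degree. Short cycles turn out to be what makes the gain possible. Nets of equal degree, which have the same capacity with threshold neurons, can differ by a power of $\log n$ with multi-stage neurons.

The proof uses the moment method of random matrix theory, which was applied to banded covariance matrices in [6]. The idea of optimizing a function of the matrix also appears in spiked models with rotationally invariant noise [4]. Here the noise is not rotationally invariant, the number of stages grows, and errors of probability $1/n$ must be controlled.

## 2 Definition of the Model

### 2.1 Correlation Memory on a Graph

The neurons are the vertices of a simple graph of degree $K\ge n^\alpha$, with $\alpha>0$ fixed. We assume that the graph is vertex-transitive, so that all neurons are wired alike. Let $A$ be its adjacency matrix and $P=A/K$. The patterns $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$ have independent unbiased components $\xi_i^\mu=\pm1$. The matrix $W$ has entries

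$$w_{ij}=P_{ij}\sum_{\mu=1}^m\xi_i^\mu\xi_j^\mu ,$$

and the loading rate is $r=m/K$.

### 2.2 Multi-Stage Recall Dynamics

The two-stage update of [14] is $\boldsymbol x'=\mathrm{sgn}(W\{\boldsymbol x+f(W\boldsymbol x)\})$. For $f(u)=-au$ it thresholds $(W-aW^2)\boldsymbol x$. Accordingly, a *$k$-stage dynamics* is

$$\boldsymbol x'=\mathrm{sgn}(p(W)\boldsymbol x),\tag{1}$$

where $p$ is a nonconstant real polynomial of degree at most $k$. It takes $k$ passes through the existing synapses. The polynomial may depend on the graph and on $m$, but not on the patterns. Throughout, $n\to\infty$ and

$$k=o(\log n/\log\log n).$$

Factors $(\log n)^{O(k)}$ are therefore $K^{o(1)}$.

### 2.3 Spectral Characteristics of the Wiring

Let $\lambda_1,\dots,\lambda_n\in[-1,1]$ be the eigenvalues of $P$, and put

$$\rho=\frac Kn\sum_j\lambda_j^2\,\delta_{\lambda_j},\qquad \rho_\ell=\int\lambda^\ell d\rho=K(P^{\ell+2})_{ii},\qquad R(\epsilon)=\sum_j\frac{\lambda_j^2}{\lambda_j^2+\epsilon^2}.$$

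Then $\rho$ is a probability measure. Its mean $\rho_1$ is the clustering coefficient, up to a factor $1-1/K$, and $\rho_2$ measures four-cycles. We call $R(\epsilon)$ the effective rank.

For a measure $\nu$, write $G_\nu(z)=\int(z-y)^{-1}d\nu(y)$. Let $\tau$ be the free convolution of $\rho$ with the centered semicircle law of variance $r$. We use only the following standard facts (see Biane [2]). It is a probability measure on $[-1-2\sqrt r,1+2\sqrt r]$, with mean $\rho_1$ and second moment $\rho_2+r$. For $\mathrm{Im}\,z>0$, the number $\omega(z)=z-rG_\tau(z)$ is the unique solution in the upper half-plane of

$$z=\omega+rG_\rho(\omega).\tag{2}$$

For $s=0,1$, define a self-adjoint operator on $\mathbb C\oplus L^2(\tau)$ by

$$J_s(c,\varphi)=\Big(sc+\sqrt r\int\varphi\,d\tau,\ \ \sqrt r\,c+y\varphi(y)\Big).$$

Let $\nu_s$ be its spectral measure at $e=(1,0)$. Solving for the resolvent gives

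$$G_{\nu_s}(z)=\frac1{\omega(z)-s},\qquad (z-J_s)^{-1}e=G_{\nu_s}(z)\Big(1,\frac{\sqrt r}{z-y}\Big).\tag{3}$$

With $\bar r=\max(1,r)$, the measures $\tau,\nu_0,\nu_1$ are supported in $[-4\sqrt{\bar r},4\sqrt{\bar r}]$.

### 2.4 The Memory Capacity

As in [14], a memory must have a positive radius of one-step attraction. We say that *recall succeeds* if Eq. (1) sends $\boldsymbol\xi_1$, and every state differing from it in one component, to $\boldsymbol\xi_1$. The absolute capacity $m_k$ is the largest $m$ for which some $k$-stage dynamics succeeds with probability at least $1/2$.

We write $\sim$ when a ratio tends to 1, and $\asymp$ when it stays between positive constants.

## 3 Theory of One-Step Recall on a Graph: Main Results

The signal, bias and noise variance of the dynamics are

$$L=\int p\,d\nu_1-\int p\,d\nu_0,\qquad B=\int p\,d\nu_0,\qquad \sigma^2=\mathrm{Var}_{\nu_1}(p).$$

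**Fundamental Lemma** *Under the assumptions of Section 2, let $r\ge1/(4\log n)$ and fix $0<\delta<1$.*

*(a) If $L-|B|\ge(1+\delta)\sigma\sqrt{2\log n}$, then, with probability tending to 1, every state differing from $\boldsymbol\xi_1$ in at most $K^{1/3}$ components is sent to $\boldsymbol\xi_1$.*

*(b) If $L-|B|\le(1-\delta)\sigma\sqrt{2\log n}$, then the probability that recall succeeds tends to 0.*

Optimizing over $p$ gives the capacity.

**Main Theorem** *Let the graph be vertex-transitive with $K\ge n^\alpha$, and let $k=o(\log n/\log\log n)$.*

*(i) We have $m_1\sim K/(2\log n)$ and $m_2\sim Kr_2$, where $r_2$ is the positive root of*

$$r\Big(1-\frac{\rho_1^2}{\rho_2+r}\Big)=\frac1{2\log n}.\tag{4}$$

*The capacity $m_2$ is attained asymptotically by $f(u)=-au$ with $a=\rho_1/(\rho_1+\rho_2+r)$.*

*(ii) Put $R_n=R(1/\sqrt{2\log n})$. Then*

$$m_k\le(2+o(1))\frac n{R_n}.$$

*If $k\ge\sqrt{\log n}$, then $m_k\ge cn/R_n$ for large $n$, with an absolute constant $c>0$. If $k/\sqrt{\log n}\to\infty$, then $m_k\ge(\frac12-o(1))n/R_n$.*

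For the complete graph, $\rho_1,\rho_2=1+O(1/n)$, and Eq. (4) returns the value of [14]. Without triangles, a second stage gains nothing. Without four-cycles, $\rho_2\le2/K$, and Jensen's inequality in (ii) gives $m_k\le(2+o(1))m_1$.

**Corollary 1 (modular wiring)** *Suppose that $\rho_1\to\chi>0$. Then $m_2/m_1\to\infty$ if and only if $h=1/\chi$ is an integer and the graph induced on the neighbors of a neuron can be turned, by changing $o(K^2)$ edges, into $h$ disjoint cliques of sizes $(1+o(1))K/h$.*

Every $h$ occurs. Join two points of $\{1,\dots,N\}^h$ when they differ in exactly one coordinate. Then $\rho_1\to1/h$ and $\rho_2-\rho_1^2=O(1/K)$, so $m_2\sim K/(h\sqrt{2\log n})$.

Next place the neurons on the torus $(\mathbb Z/N\mathbb Z)^D$, with $D$ fixed. Let $b$ be an integer with $N^\alpha\le b=o(N)$. *Round* wiring joins neurons within Euclidean distance $b$. *Square* wiring uses the maximum norm instead.

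**Corollary 2 (local wiring)** *For square wiring, $m_2/m_1\to(1-(27/32)^D)^{-1}$. For $\sqrt{\log n}\le k=o(\log n/\log\log n)$,*

$$m_k\asymp\frac K{(\log n)^{D/(D+1)}}\quad\text{(round)},\qquad m_k\asymp\frac K{\sqrt{\log n}\,(\log\log n)^{D-1}}\quad\text{(square)}.$$

*On the ring ($D=1$), if also $k/\sqrt{\log n}\to\infty$,*

$$m_1\sim\frac K{2\log n},\qquad m_2\sim\frac{16K}{5\log n},\qquad m_k\sim\frac{\pi K}{4\sqrt{\log n}}.$$

## 4 Proof of the Fundamental Lemma

### 4.1 Method of Calculation

After multiplying the variables of each neuron $i$ by $\xi_i^1$, we may assume that $\boldsymbol\xi_1=\boldsymbol 1$. The other patterns remain independent and unbiased.

Write $p(x)=\sum_tp_tx^t$ and $|p|=\sum_{t\ge1}|p_t|\bar r^{t/2}$. The constant $p_0$ adds the same amount to $B$, $p(W)_{ii}$ and $(p(W)\boldsymbol 1)_i$, so we take $p_0=0$ in the moment estimates. For a moment of order $d\le4$, the sign $\approx$ means equality up to $K^{-1+o(1)}|p|^d$.

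Expand $(W^t\boldsymbol 1)_i$ over *walks* $i=j_0,\mu_1,j_1,\dots,\mu_t,j_t$, with consecutive neurons distinct. A step $j,\mu,j'$ contributes the weight $P_{jj'}$ and the monomial $\xi_j^\mu\xi_{j'}^\mu$. Entries of $W^t$ are obtained by prescribing the endpoint.

Take at most four walks from $i$, with $T\le4k$ steps in all. Their *diagram* has as vertices the neurons and the labels $\mu\ge2$ that they use. A step with $\mu=1$ traverses the *signal edge* $\{j,j'\}$. Any other step traverses the two *label edges* $\{j,\mu\}$ and $\{\mu,j'\}$. The product of the monomials has expectation 1 if every label edge is traversed an even number of times, and 0 otherwise. We keep only the former tuples.

A *shape* is such a tuple up to renaming the labels $\mu\ge2$ and the neurons other than $i$. For given lengths there are at most $(T+1)^{2T}=K^{o(1)}$ shapes.

Suppose a shape has $v$ neurons and $l$ labels. Each label is used in at least two steps, so $l\le T/2$. The diagram is connected and has at most $T$ edges, so

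$$v+l-1\le T.$$

Equality holds exactly when the diagram is a tree, every signal edge is traversed once, and every label edge is traversed twice. We call this a *tree shape*.

To sum the weights of a shape, select $v-1$ steps that form a spanning tree on its neurons. Bound the other steps by $1/K$, and use the unit row sums of $P$. The total is at most

$$m^lK^{v-1-T}=r^lK^{v+l-1-T}.\tag{5}$$

This has three consequences.

- Shapes other than tree shapes contribute $\approx0$.
- Tuples required to visit a specified neuron $j\ne i$ contribute $\approx0$. Indeed, $(P^t)_{ij}\le1/K$ for $t\ge1$, so Eq. (5) gains a factor $T/K$.
- In a tree shape we may sum over neuron names without requiring them to be distinct, and count $m$ choices for each label. Identifying two neurons gains a factor $1/K$ in Eq. (5), and $(m-1)\cdots(m-l)=m^l(1+O(T^2/m))$.

We call this unrestricted sum the *value* of a tree shape. By transitivity it does not depend on the root $i$.

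### 4.2 Details of the Calculation

**Means.** Let $g(z)$ be the sum of $z^{-t-1}$ times the value, over tree shapes of one closed walk of any length $t\ge0$. Such a walk has no signal edge, and is a sequence of excursions from $i$. Each excursion goes around a cycle of $\ell\ge2$ steps with one new label, and inserts a closed tree shape at each of the $\ell-1$ intermediate neurons. The cycle contributes $m(P^\ell)_{ii}=r\rho_{\ell-2}$. Hence

$$zg=\Big(1-\frac rz\sum_{\ell\ge2}\rho_{\ell-2}\,g^{\ell-1}\Big)^{-1},\qquad\text{that is,}\qquad z=\frac1g+rG_\rho(1/g).$$

This equation determines the formal series, so $g=1/\omega$ by Eq. (2).

A general tree shape of one walk is a path of signal edges, with a closed tree shape at each of its neurons. Its series is $g+g^2+\cdots=1/(\omega-1)$. By Eq. (3),

$$E[p(W)_{ii}]\approx B,\qquad E[(p(W)\boldsymbol 1)_i]\approx\int p\,d\nu_1=L+B.\tag{6}$$

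**Variance.** Put $X_i=(p(W)\boldsymbol 1)_i-E[(p(W)\boldsymbol 1)_i]$. Transitivity and the symmetry of $W$ give

$$E[(p(W)\boldsymbol 1)_i^2]=\frac1nE[\boldsymbol 1^Tp(W)^2\boldsymbol 1]=E[(p(W)^2\boldsymbol 1)_i].$$

Applying Eq. (6) to $p^2$, we obtain

$$E[X_i^2]\approx\sigma^2.\tag{7}$$

**Fourth moment.** The variable $X_i$ is the sum over walks with nonconstant monomial. Consider such a walk within a tree shape. The edges that it traverses an odd number of times form the path from $i$ to its endpoint. This path contains a label edge, which a second walk must also traverse. The second walk must then traverse the first edge of the path too.

That first edge is therefore a label edge, traversed exactly once by each of the two walks. In particular, the monomial contains exactly one variable of neuron $i$.

In a tree shape of four such walks, the first edges divide the walks into two pairs. Any other edge at $i$ is used by one walk only, so the two pairs meet only at $i$. Conversely, two tree shapes glued at $i$ form a tree shape, and their values multiply. There are three pairings, whence

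$$E[X_i^4]\approx3\sigma^4.\tag{8}$$

**Small terms.** Collect the monomials of $X_i$ that contain exactly one variable of neuron $i$:

$$X_i=\sum_{\mu\ge2}\xi_i^\mu y_{i\mu}+X_i'.$$

The vector $\boldsymbol y_i=(y_{i\mu})$ does not involve neuron $i$. For $j\neq i$, let $\boldsymbol y_i^j$ be obtained from it by deleting the monomials that involve neuron $j$. Each of

$$X_i',\quad p(W)_{ii}-B,\quad p(W)_{ij},\quad\|\boldsymbol y_i-\boldsymbol y_i^j\|,\quad\sum_\mu\xi_i^\mu(y_{i\mu}-y_{i\mu}^j)\tag{9}$$

has second moment $\approx0$. For the first quantity, the preceding argument excludes all tree shapes. It does the same for the variance of $p(W)_{ii}$, because a closed walk has an empty path, and Eq. (6) handles the mean. For the last three, the walks must visit $j$.

### 4.3 Size of the Coefficients

To compare these errors with the noise, we show that

$$|p|\le K^{o(1)}\sigma.\tag{10}$$

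Let $Q$ be monic of degree $1\le t\le k$, with all zeros in $[-4\sqrt{\bar r},4\sqrt{\bar r}]$. Then $|Q|\le(5\sqrt{\bar r})^t$.

Monomials of degree $2t$ in $(Q(W)\boldsymbol 1)_i$ come only from $W^t$, and have positive coefficients. Keeping just the walks with $t$ distinct labels, we see that the variance is at least $(m-1)\cdots(m-t)K^{-t}\sim r^t$. Since $\bar r/r\le4\log n$, Eq. (7) gives $\mathrm{Var}_{\nu_1}(Q)\ge r^t/2$ for large $n$.

Thus $\nu_1$ has more than $k$ support points, and the bound applies to its monic orthogonal polynomials $Q_1,\dots,Q_k$. Writing $p=c_0+\sum c_tQ_t$, we get $|c_t|\le\sqrt2\,\sigma r^{-t/2}$. Summing $|c_t||Q_t|$ proves Eq. (10).

### 4.4 Probability of an Error

Normalize $\sigma=1$. We use two published results.

- *Hypercontractivity* [3]. A polynomial $F$ of degree $d$ in independent signs satisfies $\|F\|_{L^s}\le(s-1)^{d/2}\|F\|_{L^2}$ for $s\ge2$. By Minkowski's inequality, the same holds for the Euclidean norm of a vector of such polynomials.
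- *Moderate deviations* [5, Theorem 2.3]. Let $\phi$ be the standard normal upper tail, $\boldsymbol y$ a unit vector, and $\varepsilon_\mu$ independent signs. For $0\le\theta\le\|\boldsymbol y\|_\infty^{-1/3}$,
$$\Pr\Big\{\sum\varepsilon_\mu y_\mu\ge\theta\Big\}=\phi(\theta)\big(1+O((1+\theta)^3\|\boldsymbol y\|_\infty)\big).$$

All our polynomials have degree at most $4k$, so hypercontractivity costs $K^{o(1)}$ for fixed $s$.

Eqs. (7)–(10) give $E\|\boldsymbol y_i\|^2=1+O(K^{-1+o(1)})$ and

$$3E\|\boldsymbol y_i\|^4-2\sum_\mu E[y_{i\mu}^4]=E[(X_i-X_i')^4]=3+O(K^{-1/2+o(1)}).$$

The labels are exchangeable, so $E[y_{i\mu}^2]=O(1/m)$ and $\sum_\mu E[y_{i\mu}^4]\le K^{-1+o(1)}$. Therefore $E[(\|\boldsymbol y_i\|^2-1)^2]\le K^{-1/2+o(1)}$.

Now apply Markov's inequality with a large fixed $s$. With probability $1-O(n^{-10})$, simultaneously for all $i\ne j$,

$$\big|\|\boldsymbol y_i\|^2-1\big|\le K^{-1/5},\qquad\|\boldsymbol y_i\|_\infty\le K^{-2/5},$$

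and every quantity in Eq. (9) is at most $K^{-2/5}$ in absolute value. On this event, uniformly over $i$ and over states with at most $K^{1/3}$ wrong components,

$$(p(W)\boldsymbol x)_i=L+Bx_i+X_i+o(1).\tag{11}$$

Hoeffding's inequality, conditionally on $\boldsymbol y_i$, gives $\Pr\{X_i<-(1+\delta/2)\sqrt{2\log n}\}=o(1/n)$. A union bound proves (a).

For (b), put $\theta=(1-\delta/2)\sqrt{2\log n}$. Condition on the variables of all neurons other than $i$ and $j$. The sums $\sum\xi_i^\mu y_{i\mu}^j$ and $\sum\xi_j^\mu y_{j\mu}^i$ are then independent. Except with probability $O(n^{-10})$, their coefficient vectors have norms $1+O(K^{-1/5})$ and entries $O(K^{-2/5})$, and the sums differ from $X_i,X_j$ by $O(K^{-2/5})$. Moderate deviations give, uniformly in $i\ne j$,

$$\Pr\{X_i<-\theta\}\sim\phi(\theta),\qquad\Pr\{X_i<-\theta,\ X_j<-\theta\}\sim\phi(\theta)^2.$$

Since $n\phi(\theta)\to\infty$, Chebyshev's inequality shows that some $i$ has $X_i<-\theta$, with probability tending to 1. Choose $x_i$ with $Bx_i=-|B|$, and leave the other components equal to 1. The field in Eq. (11) is then negative, so recall fails. This proves (b). ∎

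## 5 Proof of the Main Theorem

### 5.1 The Optimal Signal-to-Noise Ratio

With a contour surrounding all the supports, put

$$q(y)=\frac1{2\pi\mathrm i}\oint\frac{p(z)G_{\nu_1}(z)}{z-y}\,dz=\int\frac{p(x)-p(y)}{x-y}\,d\nu_1(x).$$

By Eq. (3), $p(J_1)e=(\int p\,d\nu_1,\sqrt r\,q)$, and this vector has squared norm $\int p^2d\nu_1$. Also $G_{\nu_1}-G_{\nu_0}=G_{\nu_1}G_{\nu_0}$. These identities give

$$\sigma^2=r\int q^2d\tau,\qquad L=\int q\,d\nu_0.$$

The map $p\mapsto q$ lowers the degree by exactly one, so every nonzero $q$ of degree less than $k$ occurs. The sign and constant term of $p$ can be chosen to make $L\ge0$ and $B=0$. Hence the maximum of $(L-|B|)/\sigma$ is $\sqrt{\gamma_k}$, where

$$\gamma_k=\max_{\deg q<k}\frac{(\int q\,d\nu_0)^2}{r\int q^2d\tau}.\tag{12}$$

By the Fundamental Lemma, it remains to compare $\gamma_k$ with $2\log n$. Since $\gamma_1=1/r$, we have $m_1\sim K/(2\log n)$. As $m_k\ge m_1$, loading rates below $1/(4\log n)$ need no further attention.

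### 5.2 Two Stages

The measure $\nu_0$ has mean 0 and variance $r$, and $\nu_1$ has mean 1. For $k=2$ we therefore minimize

$$\int(1-\beta y)^2d\tau=1-2\beta\rho_1+\beta^2(\rho_2+r).$$

The optimum is $\beta=\rho_1/(\rho_2+r)$, and $1/\gamma_2$ is the left side of Eq. (4). The bracket there is nondecreasing in $r$, so $m_2\sim Kr_2$. Since $\rho_1^2\le\rho_2\le1$, the bracket is at least $r/(1+r)$, and $r_2\to0$.

For $p(x)=x-ax^2$ we have $q(y)=1-a-ay$, $L=1-a$ and $B=-ar$. The stated slope gives $a/(1-a)=\beta$. Moreover $|B|/L=r\beta\le\sqrt r/2$, which tends to 0 for $r\le r_2$. This proves (i).

### 5.3 Upper Bound for Many Stages

Put

$$\kappa(\epsilon)=r\int\frac{d\rho}{\lambda^2+\epsilon^2}=\frac mnR(\epsilon).$$

The imaginary part of Eq. (2) shows that $r\int|\omega-\lambda|^{-2}d\rho<1$. If $\kappa(\epsilon)\ge2$, this forces $|\omega(z)|>\epsilon$ throughout the upper half-plane, because $|\omega-\lambda|^2\le2(|\omega|^2+\lambda^2)$. Then

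$$-\mathrm{Im}\,G_{\nu_0}(z)=\frac{\mathrm{Im}\,\omega}{|\omega|^2}\le\epsilon^{-2}\big(\mathrm{Im}\,z-r\,\mathrm{Im}\,G_\tau(z)\big).$$

Stieltjes inversion, followed by the Cauchy–Schwarz inequality in Eq. (12), yields

$$\nu_0\le r\epsilon^{-2}\tau,\qquad\gamma_k\le\epsilon^{-2}\qquad\text{whenever }\kappa(\epsilon)\ge2.\tag{13}$$

If $m\ge2(1+\delta)^2n/R_n$, Eq. (13) applies with $\epsilon=(1+\delta)/\sqrt{2\log n}$. Recall then fails with probability tending to 1, for every choice of $p$.

### 5.4 Lower Bound for Many Stages

Let $\epsilon=1/\sqrt{2\log n}$ and suppose that $\kappa=\kappa(\epsilon)\le1/2$. Then $r\le1$. The point

$$z_0=\mathrm i\epsilon+rG_\rho(\mathrm i\epsilon)=x_0+\mathrm i\eta$$

has $|x_0|\le1/2$ and $\eta=(1-\kappa)\epsilon$. By Eq. (2), $\omega(z_0)=\mathrm i\epsilon$. For $C(y)=\eta^2/(\eta^2+(y-x_0)^2)$, it follows that

$$\int C\,d\nu_0=-\eta\,\mathrm{Im}\,G_{\nu_0}(z_0)=1-\kappa,\qquad r\int C^2d\tau\le r\int C\,d\tau=\kappa(1-\kappa)\epsilon^2.$$

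Let $j=\lceil k/2\rceil$, and let $\mathcal T_{2j}$ be the Chebyshev polynomial. Since $\mathcal T_{2j}$ is even,

$$q(y)=C(y)\Big[1-\frac{\mathcal T_{2j}((y-x_0)/5)}{\mathcal T_{2j}(\mathrm i\eta/5)}\Big]\tag{14}$$

is a real polynomial of degree $2j-2<k$. On $[-4,4]$ it lies between $(1-\vartheta)C$ and $(1+\vartheta)C$, where $1/\vartheta=\cosh(2j\,\mathrm{arsinh}(\eta/5))$. Hence

$$\gamma_k\ge\Big(\frac{1-\vartheta}{1+\vartheta}\Big)^2\,\frac{1-\kappa}\kappa\cdot2\log n.$$

If $k\ge\sqrt{\log n}$, then $\vartheta$ is bounded away from 1, and a small absolute constant $\kappa$ ensures recall. If $k/\sqrt{\log n}\to\infty$, then $\vartheta\to0$, and any fixed $\kappa<1/2$ does so. This proves (ii). ∎

Corollary 1 is deduced in Appendix A.

### 5.5 Local Wiring

We now prove Corollary 2. The moment $\rho_\ell$ is the probability that a random walk of $\ell+1$ steps ends at a neighbor of its starting point. For square wiring this gives $\rho_1\to(3/4)^D$ and $\rho_2\to(2/3)^D$, and Eq. (4) yields the two-stage result.

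For many stages we estimate $R(\epsilon)\asymp\sum_j\min(1,\lambda_j^2/\epsilon^2)$ at $\epsilon=1/\sqrt{2\log n}$. The eigenvalues are

$$\lambda(y)=\frac1K\sum_{x\text{ adjacent to }0}e^{\mathrm iy\cdot x/b}=\Lambda(y)+O\Big(\frac{1+|y|}b\Big),\tag{15}$$

where $\Lambda$ is the Fourier transform of the uniform distribution on the unit ball of the norm in use. The index $y$ runs over a grid in $(-\pi b,\pi b]^D$ of spacing $2\pi b/N\to0$, with $\asymp n/K$ points per unit volume. The error in Eq. (15) is $o(\epsilon)$ when $|y|$ is at most a power of $\log n$.

**Round wiring.** Put $Y=\epsilon^{-2/(D+1)}$. The Bessel asymptotics

$$\Lambda(y)=c_D|y|^{-(D+1)/2}\big[\cos(|y|-(D+1)\pi/4)+O(1/|y|)\big]$$

show that a fixed fraction of the grid points with $Y\le|y|\le2Y$ have $|\lambda(y)|\ge c\epsilon$. Thus $R(\epsilon)\ge c'nY^D/K$.

For the reverse bound, divide the torus into boxes with sides of order $b/Y$. Replace each row of $P$ by the row of a representative of its box. The resulting matrix $P'$ has rank $O(nY^D/K)$. Each row changes in $O(K/Y)$ entries, so the Frobenius norm satisfies $\|P-P'\|_F^2=O(n/(KY))$. By the Eckart–Young theorem,

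$$R(\epsilon)\le\mathrm{rank}\,P'+\epsilon^{-2}\|P-P'\|_F^2=O(nY^D/K).$$

**Square wiring.** Here $\Lambda(y)=\prod_l(\sin y_l)/y_l$. Since $K\lambda(y)+1$ is a product of Dirichlet kernels, $|\lambda(y)|=O(\prod_l(1+|y_l|)^{-1})$ on the whole grid. Summing gives

$$R(\epsilon)=O\Big(\frac nK\,\epsilon^{-1}\log^{D-1}(1/\epsilon)\Big).$$

Conversely, the region $\prod_l(1+|y_l|)\le1/\epsilon$ contains $\asymp\epsilon^{-1}\log^{D-1}(1/\epsilon)$ cells of the lattice $\pi\mathbb Z^D$. In each cell a fixed fraction of the grid points have all $|\sin y_l|\ge1/2$, and hence $|\lambda(y)|\ge c\epsilon$. So the bound has the correct order.

The Main Theorem now gives both orders of $m_k$. The constant for the ring is calculated in Appendix B. ∎

## 6 Summary and Discussion

On vertex-transitive nets of polynomial degree, the benefit of linear multi-stage neurons is governed by the spectrum of the wiring. Two stages depend on the first two moments of $\rho$. With $\sqrt{\log n}$ stages the capacity reaches the order $n/R_n$. Further stages, within $o(\log n/\log\log n)$, improve at most the constant.

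The exponent $D/(D+1)$ has a heuristic explanation. The extra stages can make the activity orthogonal to the other patterns within cells of about $m$ neurons. Crosstalk then comes only from the cells cut by the boundary of a neighborhood, which make up a fraction $r^{1/D}$ of it. The noise variance falls from $r$ to $r^{1+1/D}$, and equating this with $1/\log n$ gives the exponent. The contrast between round and square wiring parallels the contrast between balls and axis-parallel boxes in discrepancy theory [1].

The following problems are not treated here.

- The capacity with nonlinear modification functions. Our upper bounds concern Eq. (1) only.
- Basins of attraction larger than the $K^{1/3}$ errors guaranteed above, and recall over several updates.
- Graphs that are not vertex-transitive, or whose degree is smaller than every power of $n$.
- Whether order $\sqrt{\log n}$ stages are necessary for local wiring.

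## Appendix

## A Wiring with an Unbounded Two-Stage Gain

By Eq. (4), $m_2/m_1\sim(\rho_2+r_2)/(\rho_2-\rho_1^2+r_2)$, with $r_2\to0$. When $\rho_1\to\chi>0$, the gain therefore diverges exactly when $\rho_2\to\chi^2$. Write $c_{ij}$ for the number of common neighbors of $i$ and $j$, so that $\rho_2=K^{-3}\sum_jc_{ij}^2$.

**Necessity.** Suppose that $\rho_2\to\chi^2$. Then

$$\int(\lambda-\chi)^2d\rho=\frac1K\sum_j\Big(\frac{c_{ij}}K-\chi A_{ij}\Big)^2\to0.\tag{A.1}$$

Let $A'$ be the spectral part of $A$ with eigenvalues above $\chi K/2$. It is the Gram matrix of vectors $v_j$ with $\|v_j\|^2=\int_{\lambda>\chi/2}\lambda^{-1}d\rho\le2/\chi$. Also $\|A-A'\|_F^2=nK\rho([-1,\chi/2])=o(nK)$.

Each pair of neurons lies in at most $K$ neighborhoods. By transitivity, for independent uniform neighbors $j,j'$ of a fixed neuron $i$,

$$E[(A_{jj'}-\langle v_j,v_{j'}\rangle)^2]\to0.\tag{A.2}$$

Choose coordinates in which $E[v_jv_j^T]$ is diagonal with decreasing entries. Its trace is at most $2/\chi$. Keeping only the first $l$ coordinates therefore changes $\langle v_j,v_{j'}\rangle$ by at most $4/(\chi^2l)$ in mean square, uniformly in $n$.

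Along a subsequence, $v_j$ converges coordinatewise in law to a bounded random vector $v\in\ell^2$. By the truncation bound, inner products of independent copies converge jointly in law as well.

Eq. (A.2) gives $\langle v,v'\rangle\in\{0,1\}$ almost surely, for an independent copy $v'$. By continuity this holds for every two points of the norm support of $v$, including equal points. The support thus consists of orthonormal vectors, and possibly 0.

Eq. (A.1) gives $E[\langle v,v'\rangle]=\chi$ and $E[\langle v,v'\rangle\langle v,v''\rangle]=\chi^2$, with $v''$ a third copy. Hence $E[\langle v,v'\rangle\mid v]=\chi$ almost surely. So 0 has no mass, every other atom has mass $\chi$, and $h=1/\chi$ is an integer.

Assign each neighbor $j$ to the atom nearest to $v_j$ in the first $l$ coordinates. Letting $n\to\infty$ and then $l\to\infty$, Eq. (A.2) shows that these classes form the required cliques. The argument applies within every subsequence, which proves necessity.

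**Sufficiency.** Suppose that the neighborhoods have the stated form. The neighbors $j$ of $i$ contribute $\chi^2+o(1)$ to $\rho_2$, and $j=i$ contributes $1/K$.

For any other $j$, the Cauchy–Schwarz inequality bounds $c_{ij}^2$ by $h$ times the number of ordered pairs $(u,w)$ of common neighbors lying in the same class. We count the triples $(j,u,w)$.

If $u,w$ are not adjacent, there are $o(K^2)$ pairs and at most $K$ choices of $j$ for each. If they are adjacent, then $i,w,j$ is an induced path in the neighborhood of $u$. Each neighborhood contains $o(K^3)$ such paths, so by transitivity a fixed $i$ occurs in $o(K^3)$ of them in all. Therefore $\rho_2\to\chi^2$. ∎

## B The Constant for the Ring

By Section 5.5 it suffices to consider $r\asymp1/\sqrt{\log n}$. Put $\beta=2r/\pi$. We show that $\beta^2\gamma_k\to1/2$. The condition $\gamma_k=2\log n$ then gives $r\sim\pi/(4\sqrt{\log n})$.

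Fix $w$ in the upper half-plane. We have

$$-\mathrm{Im}\,G_\rho(\beta w)=\frac Kn\sum_y\frac{\beta\,\mathrm{Im}\,w\ \lambda(y)^2}{|\beta w-\lambda(y)|^2},$$

where $K/n$ is the grid spacing divided by $\pi$. The summand is $O(\beta\min(1,(\beta y)^{-2}))$, so the ranges $|\beta y|<\delta$ and $|\beta y|>1/\delta$ contribute $O(\delta)$.

In the remaining range $\lambda(y)=(\sin y)/y+o(\beta)$. The variables $u=\beta y$ and $\psi=y\bmod2\pi$ become jointly equidistributed, since $\beta$ and the grid spacing both tend to 0. Thus

$$-\mathrm{Im}\,G_\rho(\beta w)\to\frac1\pi\int_0^{2\pi}\frac{d\psi}{2\pi}\int_{-\infty}^\infty\frac{\mathrm{Im}\,w\,\sin^2\psi}{|wu-\sin\psi|^2}\,du=\int_0^{2\pi}|\sin\psi|\frac{d\psi}{2\pi}=\frac2\pi.\tag{B.1}$$

These are positive harmonic functions of $w$, so the convergence is locally uniform. Put $x_1=r\,\mathrm{Re}\,G_\rho(\mathrm i\beta)$, for which $|x_1|\le r/(2\beta)<1$. Then, locally uniformly,

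$$\frac{\beta w+rG_\rho(\beta w)-x_1}\beta\to w-\mathrm i.$$

By Rouché's theorem and the uniqueness in Eq. (2), $\omega(x_1+\beta\zeta)/\beta\to\zeta+\mathrm i$, uniformly on bounded subsets of the upper half-plane.

Write a real spectral point as $x_1+\beta t$, and put $\tilde\tau=r\beta^{-2}\tau$. By Stieltjes inversion, the densities of $\nu_0$ and $\tilde\tau$ in the variable $t$ converge, uniformly on bounded intervals, to $1/(\pi(1+t^2))$ and $1/\pi$.

**Upper bound.** Eq. (B.1) gives $\kappa(\beta/3)\to3$, so $d\nu_0/d\tilde\tau\le9$ by Eq. (13). The limiting density of $\nu_0$ has total mass 1, so the tails are negligible. The Cauchy–Schwarz inequality gives

$$\beta^2\gamma_k\le\int\frac{d\nu_0}{d\tilde\tau}\,d\nu_0\to\int\frac{dt}{\pi(1+t^2)^2}=\frac12.$$

**Lower bound.** Use Eq. (14) with center $x_1$ and width $\beta$. Since $k\beta\to\infty$, we have $q=(1+o(1))/(1+t^2)$ uniformly on the supports. Hence $\int q\,d\nu_0\to1/2$. Likewise $\int q^2d\tilde\tau\to1/2$, where the tails are controlled by

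$$\int\frac{d\tilde\tau}{1+t^2}=-\frac r\beta\,\mathrm{Im}\,G_\tau(x_1+\mathrm i\beta)\to1.$$

Eq. (12) gives $\liminf\beta^2\gamma_k\ge1/2$. ∎
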